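# Unknown Class Shifts in Zero-Shot Learning: Robust Representations Need Not Exist, but Small Unlabeled Cohorts Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

Slavutsky and Benjamini asked for zero-shot representations that remain accurate when the class distribution shifts through an unknown attribute. We determine the worst-case cost of not knowing the attribute, when each of its values has training prevalence at least $\rho$. Suppose that every such shift, if known, could be handled with AUC at least $1-\delta$. In closed-world learning, the analogous assumption yields one randomized predictor for all shifts. We show that this fails for verification. When $\delta\le1/4$ and $\rho\le\delta^{C}$, for an absolute constant $C$, there are problems on which every representation, of any architecture, has worst-case AUC at most $1/2+\delta$.

We then give an algorithm that reweights the training classes using unlabeled deployment observations. Given a training routine that attains AUC $1-\delta$ on known shifts, it attains expected AUC $1-\beta$ on every unknown shift, for any $\beta\in(\delta,1)$. It uses at most $6\log(1/\rho)/\mathrm{kl}(\beta\|\delta)$ observations, regardless of dimension and model size. For $\beta\le1/10$ and $\rho\le(\delta/(20\beta))^4$, this number is optimal up to an absolute constant, in the worst case over problems and representation families. Labeled observations do not reduce it.

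## 1 Introduction

A zero-shot verification system decides whether two observations belong to the same class, for classes that it did not see in training. Its accuracy depends on the population of classes at deployment. Features that distinguish people across a country may be of little use within one community.

Slavutsky and Benjamini [1] studied this problem when the attribute responsible for the shift is unknown. They showed that standard training can favor features that fail after the shift, and proposed balancing performance over synthetic environments of training classes. Their algorithm is supported by experiments. It leaves a prior question open: *if a good representation exists for each shift, must one exist that is good for all of them?*

In closed-world learning the answer is yes, provided that randomization is allowed. The risk is linear in the test distribution, so the minimax theorem applies, and boosting finds the predictor [2]. Verification is different, because the shift determines both which classes must be recognized and which classes they must be distinguished from.

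In this paper we first show that the answer for verification is no (§3). Every shift may admit an almost perfect representation, while no fixed representation is appreciably better than chance on all shifts. No choice of environments, penalty, loss or architecture can therefore guarantee robustness in general.

We then show that a small unlabeled sample from the deployment population removes the obstruction (§4). Our algorithm uses the sample to reweight training classes, and calls an ordinary training routine as a black box. We determine the required sample size up to an absolute constant, in the parameter range stated in Theorem 3.

### 1.1 Problem Setup

A *problem* consists of a distribution $P$ on classes $c\in\mathcal C$, observation laws $p_c$ on a space $\mathcal Z$, and a family $\mathcal G$ of representations. Each $g\in\mathcal G$ induces a symmetric distance $d_g$ on $\mathcal Z$. The problem is *finite* if $\mathcal C$ and $\mathcal Z$ are finite. Otherwise we make the usual measurability assumptions. Write $p_Q=\int p_c\,dQ(c)$.

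As in [1], a shift changes the distribution of an attribute, and preserves the distribution of classes given the attribute. If every value of the attribute has prevalence at least $\rho\in(0,1/2]$, the shifted distribution lies in
$$\mathcal K_\rho=\{Q:\ Q\le P/\rho\}.$$
Conversely, every $Q\in\mathcal K_\rho$ arises from a binary attribute, since $P=\rho Q+(1-\rho)Q'$ for some distribution $Q'$. Throughout, $L=\log(1/\rho)$, and $C$ denotes absolute constants that may change between occurrences.

Let $\chi(s)=\mathbb 1\{s>0\}+\frac12\mathbb 1\{s=0\}$, and define
$$\ell_g(c,z,z')=\mathbb E\,\chi\big(d_g(Z_1,Z_2)-d_g(z,z')\big),\qquad Z_1,Z_2\overset{\text{iid}}{\sim}p_c .$$
We extend $\ell_g$ by independent averaging. A class in the second or third position stands for an observation drawn from it, and a distribution stands for a class drawn from it. The risk is
$$R_Q(g)=\ell_g(Q,Q,Q)=1-\mathrm{AUC}_Q(g).$$
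The negative pair thus comes from two independent classes. Attaching an unobserved uniform label in $[0,1]$ to each class makes them distinct almost surely, and changes none of our results.

A problem is **$\delta$-solvable** if for every $Q\in\mathcal K_\rho$ some $g\in\mathcal G$ has $R_Q(g)\le\delta$. A **cohort** consists of $k$ independent unlabeled observations from $p_Q$. A *rule* knows the problem and $\rho$, receives the cohort, and returns a possibly random $\hat g\in\mathcal G$. Define
$$V_k=\inf_{\text{rules}}\ \sup_{Q\in\mathcal K_\rho}\mathbb E\,R_Q(\hat g).$$
The quantity $V_0$ is the best worst-case risk of any method that uses training data alone, even in unlimited quantity. We define $V_k^{\rm lab}$ in the same way for rules that receive $k$ independent *classes* from $Q$. Such rules can simulate any number of labeled observations from those classes, so $V_k^{\rm lab}\le V_k$.

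## 2 Background on Robustness to Unknown Subpopulations

**Distributionally robust optimization and boosting.** For a loss that depends on one example, the worst risk over $\mathcal K_\rho$ is the conditional value at risk [3]. Zhai et al. [2], building on [4], combine $O(L/\varepsilon^2)$ predictors, each with error $\delta$ on a reweighted training set, into a randomized predictor with worst-case training error $\delta+\varepsilon$. No deployment data are needed. This is the closest predecessor of our algorithm. We borrow its random choice among trained models, and the capped multiplicative update of smooth boosting [5].

**Adaptation with unlabeled data.** Marginal transfer [6] and in-context risk minimization [7] condition a predictor on unlabeled test inputs. The analysis in [7] includes convergence to the environment's optimal predictor as the context grows, assuming that the relevant environment parameters can be recovered. We make no such assumption and never estimate $Q$. The term *cohort* comes from score normalization in speaker verification [8].

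Appendix A discusses further related work and the origins of our proof techniques.

## 3 Models in Which No Robust Representation Exists

### 3.1 A Gaussian Model

We begin with a variant of the parametric model of [1], with many types and an additional coordinate that records the type. A class has a uniform type $a\in\{1,\dots,M\}$ and center
$$c=(20a/\delta,\ \xi e_a)\in\mathbb R^{1+M},\qquad \xi\sim\mathcal N(0,\nu),\quad \nu=900/\delta^4 .$$
Observations are $\mathcal N(c,I)$, and $\mathcal G$ consists of all linear maps with the Euclidean distance.

**Proposition 1.** *If $0<\delta\le1/4$, $M\ge\delta^{-C}$ and $\rho=1/M$, this problem is $\delta$-solvable and $V_0\ge1/2-\delta$.*

The proof is in Appendix B.1. An informed learner keeps the coordinates of the few common types. An uninformed learner must keep many coordinates, whose noise overwhelms the signal. Here a nonlinear representation could read the type and select the appropriate coordinate. The next model rules out every repair of this kind.

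### 3.2 A Model That Defeats Every Architecture

**Theorem 1.** *Let $0<\delta\le1/4$ and $\rho\le\delta^{C}$. There is a finite $\delta$-solvable problem, with $\mathcal G$ the family of all Euclidean embeddings under the cosine distance, such that*
$$V_k^{\rm lab}\ge\frac12-\delta\qquad\text{for all }\ 0\le k\le\frac{\log(1/\rho)}{C\log(1/\delta)} .$$
*The bound remains true if the rule may output an arbitrary real function of pairs in place of a distance.*

Since $P\in\mathcal K_\rho$, the best representation for the training distribution has training AUC at least $1-\delta$. The failure is therefore invisible in training performance.

We describe the model here and analyze it in Appendix B.2. Let $q$ be prime. Equip $\mathbb F_q^{2n}$ with the symplectic form
$$\langle u,u'\rangle=\sum_{i=1}^n(u_iu'_{n+i}-u_{n+i}u'_i).$$
A subspace is *isotropic* if the form vanishes on it, and *Lagrangian* if it is isotropic of dimension $n$.

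A class is a pair $(v,y)$. Here $v$ is an ordered basis of a six-dimensional isotropic subspace $U$, and $y\in\mathbb F_q^{70}$ is an identifier. The distribution $P$ is uniform. To generate an observation, draw $u,w_0,w_1$ independently and uniformly from $U$. Draw also a uniform linear map $H:\mathbb F_q^{4n}\to\mathbb F_q^{3n}$, and output
$$z=\big(u,\ H,\ Hw+(0,y)\big),\qquad w=(w_0,w_1). \tag{1}$$
We call $u$ the *tag* and $w$ the *key*.

Two tags from the same class are always orthogonal. If the tags are widely spread under $Q$, tags from independent classes are rarely orthogonal, and this gives a verifier. If the tags are concentrated, a learner who knows $Q$ can list the likely keys, decode the identifiers and compare them.

The hard attributes are the events $U\subset A$, for a Lagrangian $A$. After such a shift all tags are orthogonal. The identifiers are then needed, and they are hidden from a learner who does not know $A$.

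## 4 Proposed Approach

The risk depends on $Q$ through three positions. The two positions of the negative pair involve only single observations, so a cohort can fill them. The positive pair requires labels, and the training classes supply these. We update the class weights using one term for each position.

### 4.1 Reweighting Classes with a Cohort

Let $\mathrm{Train}(Q')$ be a routine that returns a representation for a given reweighting $Q'$ of the training classes.

---

**Algorithm 1: Cohort Reweighting**

**Input:** $P$, $\rho$, a number of rounds $T$, a step size $\gamma>0$, and a cohort $(z_t,z'_t)_{t<T}$.

Set $Q_1=P$. For $t=1,\dots,T$:

1. Let $g_t=\mathrm{Train}(Q_t)$ and $F=1+\gamma\ell_{g_t}$. If $t=T$, leave the loop.
2. Compute the class weights
$$\omega_t(c)=\frac13\left[\frac{F(Q_t,c,Q_t)}{F(Q_t,Q_t,Q_t)}+\frac{F(Q_t,z_t,c)}{F(Q_t,z_t,Q_t)}+\frac{F(c,z_t,z'_t)}{F(Q_t,z_t,z'_t)}\right].$$
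3. Set $Q_{t+1}=\min\{\kappa\,\omega_tQ_t,\ P/\rho\}$, choosing $\kappa$ so that the total mass is one.

**Return:** $\hat g$ drawn uniformly from $g_1,\dots,g_T$.

---

Write $\mathrm{kl}(\beta\|\delta)=\beta\log\frac\beta\delta+(1-\beta)\log\frac{1-\beta}{1-\delta}$.

**Theorem 2.** *Let $0<\delta<\beta<1$, and suppose that $R_{Q'}(\mathrm{Train}(Q'))\le\delta$ for every $Q'\in\mathcal K_\rho$. Run Algorithm 1 with*
$$T=\left\lceil\frac{3L}{\mathrm{kl}(\beta\|\delta)}\right\rceil,\qquad\gamma=\frac{\beta-\delta}{\delta(1-\beta)} .$$
*It uses at most $6L/\mathrm{kl}(\beta\|\delta)$ unlabeled observations, and $\mathbb E\,R_Q(\hat g)\le\beta$ for every $Q\in\mathcal K_\rho$.*

The proof is in Appendix C.1. By Pinsker's inequality, $3L/\varepsilon^2$ observations suffice for risk $\delta+\varepsilon$. The cohort size does not depend on $\mathcal Z$, $\mathcal C$ or $\mathcal G$. The algorithm also avoids searching for the worst shift, which would require maximizing a cubic function.

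### 4.2 Training on Finitely Many Classes

Suppose that we observe $N$ independent classes from $P$, with $m$ independent pairs of observations from each. Replace $P$ by the uniform distribution on these classes. Within a training class, draw positive pairs from its recorded pairs, and single observations from their first entries.

Let $\mathcal F$ consist of the functions
$$(z_1,z_2)\mapsto\chi(d_g(z_1,z_2)-t)\quad\text{and}\quad(z_1,z_2)\mapsto\chi(t-d_g(z_1,z)),$$
for $g\in\mathcal G$, $t\in\mathbb R$ and $z\in\mathcal Z$.

**Proposition 2.** *Suppose that the problem is $\delta$-solvable and $\mathcal F$ has pseudo-dimension at most $d$, where $d\ge1$. Let $\mathrm{Train}$ minimize the weighted empirical risk, and take $\gamma=\sqrt{2L/T}$. For every $Q\in\mathcal K_\rho$,*
$$\mathbb E\,R_Q(\hat g)\le\delta+3\sqrt{\frac{2L}{T}}+\frac C\rho\sqrt{\frac dN}+C\sqrt{\frac{d+\log N}{m}} .$$

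The proof is in Appendix C.2. We have not optimized the last two terms. They show that the complexity of the representation can be paid for entirely with training data.

### 4.3 How Many Deployment Observations Are Needed?

Let $k^*(\delta,\beta,\rho)$ be the least $k$ such that $V_k\le\beta$ for every finite $\delta$-solvable problem.

**Theorem 3.** *If $0<\delta<\beta\le1/10$ and $\rho\le(\delta/(20\beta))^4$, then*
$$\frac{\log(1/\rho)}{C\,\mathrm{kl}(\beta\|\delta)}\ \le\ k^*(\delta,\beta,\rho)\ \le\ \frac{6\log(1/\rho)}{\mathrm{kl}(\beta\|\delta)} .$$
*The same bounds hold with $V_k^{\rm lab}$ in place of $V_k$.*

The upper bound follows from Theorem 2, and the lower bound is proved in Appendix D. Within the stated range, an excess risk $\varepsilon\le\delta$ requires $\Theta(\delta L/\varepsilon^2)$ observations. A target $\beta\ge2\delta$ requires $\Theta\big(L/(\beta\log(\beta/\delta))\big)$.

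Some polynomial restriction on $\rho$ is unavoidable. Indeed, $R_Q\le\rho^{-3}R_P$, so $k^*=0$ when $\rho\ge(\delta/\beta)^{1/3}$.

The lower bound of Theorem 3 uses restricted families $\mathcal G$. For unrestricted representations, Theorems 1 and 2 match at constant accuracy. If $\delta\le10^{-4}$, then $\mathrm{kl}(0.1\|\delta)\ge0.06\log(1/\delta)$. Thus, for $\rho\le\delta^C$, the worst-case cohort size for reaching AUC $0.51$ and that for reaching AUC $0.9$ are both $\Theta(L/\log(1/\delta))$.

## 5 Discussion

Closed-world robustness can always be prepared during training, in the sense of the minimax theorem. Robust verification sometimes cannot. This does not contradict the empirical gains in [1], but it shows that a guarantee for any fixed representation needs assumptions beyond the solvability of each shift. With a cohort, solvability is enough.

Our results have limits. The benchmark $\delta$ is the informed risk on the hardest shift, which may exceed the informed risk on the actual shift. The guarantee holds in expectation, and the algorithm retrains after seeing deployment data. The model of Theorem 1 is artificial, and our proof requires the unoptimized condition $\rho\le\delta^{1800}$. We report no experiments. We also leave open the optimal cohort size for unrestricted representations when $\beta$ is close to $\delta$.

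## Appendix A: Further Related Work

The impossibility result of Ruan et al. [9] uses target inputs outside the source support. In Theorem 1, the density ratio is bounded and all observation laws are known.

Our obstruction comes from the product form of the negative pair. It resembles the failure of Yao's minimax principle for product distributions in communication complexity [10]. The idea that conditioning on a few draws makes a mixture of products nearly a product is known as correlation rounding [11, 12]. It motivated Theorem 2, although our proof is direct.

Recovering a key from a hash and using the rest of its entropy as a mask, as in (1), is the idea behind fuzzy extractors [13]. Lemma 1 below is a form of Lindsey's lemma [14].

## Appendix B: Analysis of the Models

### B.1 The Gaussian Model (Proof of Proposition 1)

Fix $Q\le MP$, with type probabilities $\pi_a$. Keep the first coordinate and those of the types with $\pi_a\ge\delta/4$. At most $5/\delta$ coordinates are kept. By Markov's inequality, the noise differences of both pairs have norm at most $r=9/\delta$, except with probability $\delta/4$.

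Outside this event, an error requires the projected centers of the negative pair to be within $2r$. This is impossible for different types. The two classes share a discarded type with probability at most $\delta/4$. Given a first class of a kept type, the second is within $2r$ with probability at most $4r/\sqrt{2\pi\nu}\le\delta/2$. The risk is therefore at most $\delta$.

Now let $Q$ be $P$ conditioned on a uniformly random type $a$. Fix a linear map $W$ and put $\Gamma=W^\top W$. The zero map has risk $1/2$, so assume $\|\Gamma\|_F=1$. The negative squared distance minus the positive one is $X+Y$, where
$$X=\zeta'^\top\Gamma\zeta'-\zeta^\top\Gamma\zeta,\qquad Y=\Delta^2\Gamma_{aa}+2\Delta(\Gamma\zeta')_a .$$
Here $\zeta,\zeta'\sim\mathcal N(0,2I)$ and $\Delta\sim\mathcal N(0,2\nu)$ are independent. Averaging over $a$ gives $\mathbb E|Y|\le6\nu/\sqrt M$.

The variable $X$ is a symmetrically distributed Gaussian polynomial of degree two and variance $16$. The Carbery–Wright inequality [15] gives $\Pr(|X|\le t)\le C\sqrt t$. Hence the average risk is at least
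$$\Pr(X<-t,\ |Y|\le t)\ge\frac12-C\sqrt t-\frac{6\nu}{t\sqrt M}.$$
Take $t$ to be a small multiple of $\delta^2$. For $M\ge\delta^{-C}$ the bound is at least $1/2-\delta$. It holds for every $W$, and hence for random $W$. ∎

### B.2 The Algebraic Model (Proof of Theorem 1)

We begin with two lemmas.

**Lemma 1.** *Let $\mu$ be a nonnegative measure on $\mathbb F_q^{2n}$ with total mass at most one and all atoms at most $q^{-n-1}$. Then $(\mu\otimes\mu)\{\langle u,u'\rangle=0\}\le2/q$.*

*Proof.* Write the indicator as $q^{-1}\sum_{t\in\mathbb F_q}e^{2\pi it\langle u,u'\rangle/q}$. For $t\ne0$, the matrix of these exponentials is $q^n$ times a unitary matrix. The mass is therefore at most $1/q+q^n\|\mu\|_2^2\le2/q$. ∎

**Lemma 2.** *Let $E$ be isotropic of dimension $e<n$. Let $A$ be uniform among the Lagrangians containing $E$, and let $x$ be uniform in $A$. Then $x\in E$ with probability $q^{e-n}$. Otherwise $x$ is uniform on $E^\perp\setminus E$, which has at least $q^{2n-e}/2$ elements. Given $x$, the space $A$ is uniform among the Lagrangians containing $E$ and $x$.*

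*Proof.* We have $E\subset A\subset E^\perp$, with dimensions $e$, $n$ and $2n-e$. By Witt's extension theorem, the symplectic maps fixing $E$ pointwise act transitively on $E^\perp\setminus E$. They preserve the law of $x$, which gives uniformity. Finally, $x$ has the same likelihood under every $A$ that contains it. ∎

**Parameters.** Choose a prime $q\in[14/\delta,28/\delta]$, so that $q\le\delta^{-4}$. Put $n=\lfloor L/(6\log q)\rfloor$. If $\rho\le\delta^{1800}$, then $n\ge75$. Also $q^{-6n-6}<\rho\le q^{-6n}$.

The number of possible bases $v$ is $\prod_{i=0}^5(q^{2n-i}-q^i)$, which lies between $2^{-6}q^{12n-15}$ and $q^{12n-15}$. Thus every $Q\in\mathcal K_\rho$ satisfies
$$Q(v,y)\le q^{6n+6}\cdot2^6q^{-12n+15}\cdot q^{-70}\le q^{-6n-43}. \tag{2}$$
A Lagrangian $A$ contains at least $2^{-6}q^{6n}$ of these bases, so $P(U\subset A)\ge q^{-6n}\ge\rho$. Consequently $Q_A=P(\cdot\mid U\subset A)$ belongs to $\mathcal K_\rho$.

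**Every known shift is solvable.** Fix any $Q\in\mathcal K_\rho$. Let $B$ be the set of tags with probability greater than $q^{-n-1}$ under $p_Q$, so $|B|\le q^{n+1}$. Define
$$\Lambda=\{(w_0,w_1):\ w_0+tw_1\in B\text{ for at least two values }t\in\mathbb F_q\}.$$
Two such values of $t$ and the corresponding points determine the key. Hence $|\Lambda|\le q^2|B|^2\le q^{2n+4}$.

To decode an observation, look for $w'\in\Lambda$ such that $Hw'$ agrees with the last component of (1) in its first $3n-70$ coordinates. If there is exactly one, subtract $Hw'$ and output the last $70$ coordinates. Otherwise declare failure.

A *false match* is a matching $w'\ne w$. Its probability is at most $|\Lambda|q^{70-3n}\le1/q$. In the absence of a false match, the decoder outputs $y$ if $w\in\Lambda$ and fails otherwise.

The verifier treats a pair as follows:

- If both tags lie outside $B$, it accepts exactly when they are orthogonal.
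- Otherwise, it accepts exactly when both observations decode to the same identifier.

*Positive pairs.* Fix the class and put $f=|B\cap U|/|U|$. A pair with both tags outside $B$ is always accepted, so assume $f>0$. The $q$ points $w_0+tw_1$ are pairwise independent and uniform in $U$. The number of them in $B$ has mean $qf$ and variance at most $qf$. Chebyshev's inequality gives $\Pr(w\notin\Lambda)\le4/(qf)$, a bound that is trivial when $qf<2$.

Tags and keys are independent given the class. Including false matches, the rejection probability is at most
$$2f\cdot\frac{8}{qf}+\frac2q=\frac{18}q .$$

*Negative pairs.* By Lemma 1, acceptance with both tags outside $B$ has probability at most $2/q$. False matches contribute at most $2/q$. Any other acceptance requires equal identifiers and a tag in $B$.

Call a class *rich* if $B\cap U$ spans $U$. If the class is not rich, then $B\cap U$ lies in a proper subspace of $U$, and its tag is in $B$ with probability at most $1/q$. At most $|B|^6$ subspaces are spanned by six points of $B$, and each has at most $q^{36}$ ordered bases. By (2), for every $y_0$,
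$$Q(\text{rich},\ y=y_0)\le q^{6n+42}q^{-6n-43}=1/q .$$
So the probability that a specified member of the pair has its tag in $B$ and the identifiers agree is at most $2/q$. In total, a negative pair is accepted with probability at most $8/q$.

*The representation.* Let $D$ be the adjacency matrix of the acceptance relation on distinct observations. The matrix $I+D/|\mathcal Z|$ is diagonally dominant, so it is the Gram matrix of unit vectors $g(z)$. On distinct observations, the cosine distance takes one value for accepted pairs and a larger value for rejected pairs.

The risk of a two-valued score is the average of its two error probabilities, here at most $13/q$. Identical observations have distance zero. This can only help a positive pair, and it occurs in a negative pair with probability at most $\Pr(H=H')\le1/q$. Hence $R_Q(g)\le14/q\le\delta$.

**No rule succeeds on an unknown shift.** Choose a uniform Lagrangian $A$, and give the rule $k\le n/36$ classes from $Q_A$. Consider the four test observations, which form a positive and a negative pair. We modify their joint law with the cohort in two steps.

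First, the positive pair uses six random linear combinations of a basis. Their coefficient matrix is singular with probability at most $1/(q-1)$. Each negative observation uses three combinations, which are dependent with probability at most $q^{-3}$. Given full rank, each of these three groups is a uniform linearly independent tuple in $A$. Such a tuple is within $q^{6-n}$ of independent uniform vectors in total variation. We may therefore replace all twelve vectors by independent uniform vectors of $A$, independent of the identifiers, at a cost of at most $2/q$.

Second, given the cohort, $A$ is uniform among the Lagrangians containing its $6k$ basis vectors. Reveal the identifiers, the four tags, and then the four keys in order. The revealed span always has dimension at most $6k+12\le n/3$. Apply Lemma 2 twice. Given everything revealed before it, each key is within $2q^{-2n/3}$ of a law with atoms at most $4q^{-10n/3}$.

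We use the leftover hash lemma [16] in the following form. If $w$ has atoms at most $\alpha$, and $H$ is an independent uniform linear map into $\mathbb F_q^{3n}$, then $(H,Hw)$ is within $\frac12\sqrt{q^{3n}\alpha}$ of uniform. Working from the fourth key back to the first, replace the last component of each observation by independent uniform noise. The total cost is at most
$$4\big(2q^{-2n/3}+q^{-n/6}\big)\le1/q .$$

After these changes, the four observations are exchangeable given the cohort. Swapping the two pairs shows that any scoring function chosen by the rule has expected loss exactly $1/2$. Its original risk, averaged over $A$, is thus at least $1/2-3/q\ge1/2-\delta$. Finally, $n\ge L/(48\log(1/\delta))$, which gives the stated range of $k$. ∎

## Appendix C: Analysis of the Algorithm

### C.1 The Population Guarantee (Proof of Theorem 2)

For the analysis, perform one more update in round $T$ using fresh observations. We identify distributions with their densities relative to $P$.

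Each of the three ratios in $\omega_t$ has mean one under $Q_t$. Hence $\widetilde Q=\omega_tQ_t$ is a probability distribution. Its density is bounded away from zero, so the constant $\kappa$ exists and $Q_{t+1}\in\mathcal K_\rho$.

Write $\log(Q_{t+1}/\widetilde Q)=\log\kappa-s$. The function $s$ is nonnegative, and it vanishes unless $Q_{t+1}=P/\rho\ge Q$. Thus $\mathbb E_Qs\le\mathbb E_{Q_{t+1}}s$, and
$$\mathbb E_Q\log(Q_{t+1}/\widetilde Q)\ge\mathrm{KL}(Q_{t+1}\|\widetilde Q)\ge0 .$$
It follows that
$$\mathbb E_{c\sim Q}\log\omega_t(c)\le\mathrm{KL}(Q\|Q_t)-\mathrm{KL}(Q\|Q_{t+1}).$$
Since $\mathrm{KL}(Q\|P)\le L$, summing gives
$$\sum_{t=1}^T\mathbb E_{c\sim Q}\log\omega_t(c)\le L. \tag{3}$$

Now condition on the earlier rounds, and let $\mathbb E_t$ average over independent $c\sim Q$ and $z_t,z'_t\sim p_Q$. By the arithmetic–geometric mean inequality, $3\log\omega_t(c)$ is at least the sum of the logarithms of the three ratios. An observation from $c\sim Q$ has law $p_Q$, so Jensen's inequality gives
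$$\mathbb E_t\log F(Q_t,c,Q_t)\ge\mathbb E_t\log F(Q_t,z_t,Q_t),$$
$$\mathbb E_t\log F(Q_t,z_t,c)\ge\mathbb E_t\log F(Q_t,z_t,z'_t).$$
The first two numerators therefore cancel the last two denominators, leaving
$$3\,\mathbb E_t\log\omega_t(c)\ge\mathbb E_t\log F(c,z_t,z'_t)-\log F(Q_t,Q_t,Q_t).$$
For $x\in[0,1]$, concavity gives $\log(1+\gamma x)\ge x\log(1+\gamma)$. Also $R_{Q_t}(g_t)\le\delta$. The right side is thus at least
$$R_Q(g_t)\log(1+\gamma)-\log(1+\gamma\delta).$$
Averaging over $t$ and applying (3),
$$\mathbb E R_Q(\hat g)\,\log(1+\gamma)-\log(1+\gamma\delta)\le\frac{3L}T\le\mathrm{kl}(\beta\|\delta).$$
For our choice of $\gamma$, we have $\mathrm{kl}(\beta\|\delta)=\beta\log(1+\gamma)-\log(1+\gamma\delta)$. Hence $\mathbb E R_Q(\hat g)\le\beta$. The algorithm itself uses $2(T-1)\le6L/\mathrm{kl}(\beta\|\delta)$ observations. ∎

### C.2 Finite Training Data (Proof of Proposition 2)

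Identify each class distribution with its law $S$ of positive pairs, and use the distance $\sup_{f\in\mathcal F}|Sf-S'f|$. Changing one argument of $\ell_g$ changes its value by at most this distance. Let $\Delta$ be the Hausdorff distance between $\mathcal K_\rho$ and its empirical version $\widehat{\mathcal K}_\rho$.

We use the standard bound that a class of $[0,1]$-valued functions of pseudo-dimension $d$ has Rademacher average at most $C\sqrt{d/j}$ on $j$ points [17]. With the bounded-differences inequality and a union bound, it shows that replacing all recorded pair laws by the true laws of the training classes costs at most $C\sqrt{(d+\log N)/m}$ in expectation.

It remains to compare $P$ with the empirical class distribution $P_N$. For $f$ in the absolutely convex hull of $\mathcal F$, put $\bar f(c)=(p_c\otimes p_c)f$. Then
$$\sup_{Q\le P/\rho}Q\bar f=\min_{|t|\le1}\{t+\rho^{-1}P(\bar f-t)_+\},$$
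and likewise for $P_N$. The sets of admissible densities are convex and weak-* compact. By the minimax theorem, their Hausdorff distance in the above metric is at most
$$\rho^{-1}\sup_{f,\,|t|\le1}\big|(P_N-P)(\bar f-t)_+\big| .$$
Symmetrization and contraction reduce its expectation to a Rademacher average of the functions $\bar f-t$. Taking the absolutely convex hull does not increase this average, and Jensen's inequality replaces $\bar f$ by $f$. Hence
$$\mathbb E\Delta\le C\rho^{-1}\sqrt{d/N}+C\sqrt{(d+\log N)/m}.$$

Condition on the training data. Solvability implies $R_{Q_t}(g_t)\le\delta+3\Delta$. Choose $\widehat Q\in\widehat{\mathcal K}_\rho$ within $\Delta$ of $Q$. Inequality (3) holds with $\widehat Q$ in place of $Q$. For $x,x'\in[0,1]$,
$$\log\frac{1+\gamma x}{1+\gamma x'}\ge\gamma(x-x')-\frac{\gamma^2}2 .$$
Apply this to the three ratios, and average over $c\sim\widehat Q$ and $z_t,z'_t\sim p_Q$. Replacing $\widehat Q$ by $Q$ costs at most $\gamma\Delta$ in each term, after which the terms telescope. Therefore
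$$3\,\mathbb E_t\log\omega_t(c)\ge\gamma\big(R_Q(g_t)-\delta-6\Delta\big)-\tfrac32\gamma^2 .$$
Summing gives $\mathbb E R_Q(\hat g)\le\delta+6\,\mathbb E\Delta+3L/(\gamma T)+3\gamma/2$. Substituting $\gamma$ completes the proof. ∎

## Appendix D: The Matching Lower Bound (Proof of Theorem 3)

### D.1 Reduction to Kernels

A *kernel problem* has a finite set $\mathcal X$ with uniform distribution $P$, and a family of symmetric kernels $W:\mathcal X^2\to[0,1]$. The risk of $W$ is $W(Q)=\mathbb E_{Q\otimes Q}W$. A rule observes independent draws from $Q$ and selects a kernel.

Every kernel problem can be realized by a finite verification problem, to any accuracy. Take uniform classes $(x,i)\in\mathcal X\times[M]$, with observations $(x,i,t)$ for $t$ uniform in $\{0,\dots,M-1\}$. Given $W$, define a matrix $D$ that is zero on pairs from the same class. On other pairs, set $D=1$ if $(t+t')\bmod M<MW(x,x')$, and $D=-1$ otherwise. Let $g_W$ have Gram matrix $I+D/|\mathcal Z|$.

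Under $Q\in\mathcal K_\rho$, two independent classes coincide with probability at most $1/(\rho M)$. The positive observations coincide with probability $1/M$. Outside these events, the loss is the indicator that $D=1$ on the negative pair. Hence
$$|R_Q(g_W)-W(Q^{\mathcal X})|\le3/(\rho M),$$
where $Q^{\mathcal X}\le P/\rho$ is the marginal on $\mathcal X$. In lower bounds we take $i$ uniform and independent, so it carries no information.

Since $M$ is arbitrary, it suffices to construct a kernel problem whose worst informed risk is strictly below $\delta$ and whose minimax risk is strictly above $\beta$.

### D.2 Scaling the Risk

For $0<a<b$, an **$(a,b,J)$-block** is a kernel problem, together with a random $Q_A\in\mathcal K_\rho$, that has two properties.

1. Every distribution $Q$ on $\mathcal X$ admits a kernel with $W(Q)\le2a$. Every $Q\le4P/\rho$ admits one with $W(Q)\le a$.
2. For every $j\ge0$, if $Y$ consists of $j$ draws from $Q_A$, then
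$$\psi(j):=\mathbb E\sup_W\big(b-\mathbb E[W(Q_A)\mid Y]\big)_+\le(b-a)\sqrt{j/J}.$$

**Lemma 3.** *Given such a block and $0<\sigma\le1/4$, there is a kernel problem in which every $Q\in\mathcal K_\rho$ admits risk at most $\sigma a$. In this problem, the minimax risk with $k\le J/(100\sigma)$ draws is strictly greater than $\sigma(a+b)/2$.*

*Proof.* Let $M$ be the largest even integer at most $1/(2\sigma)$, so $M\ge1/(4\sigma)$. Take $M$ disjoint copies of the block. A kernel is specified by a set $I$ of $M/2$ copies and a block kernel $W_r$ for each $r\in I$. It equals $2M\sigma W_r$ within copy $r\in I$, and zero elsewhere.

Let $Q\in\mathcal K_\rho$ give mass $\pi_r$ and conditional law $Q_r$ to copy $r$. Let $I$ be the lightest half of the copies, and let $p$ be the largest mass among them. We claim that suitable kernels give
$$\sum_{r\in I}\pi_r^2W_r(Q_r)\le\frac a{2M}.$$
If $p<1/(2M)$, the bound $W_r(Q_r)\le2a$ suffices.

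Otherwise each term can be made at most $ap\pi_r$. For $\pi_r\le p/2$, use the bound $2a$. For $\pi_r>p/2$, we have $Q_r\le4P/\rho$ and use the bound $a$. The copies outside $I$ have total mass at least $Mp/2$. So the sum is at most $ap(1-Mp/2)\le a/(2M)$. This proves the claim, and the risk is at most $\sigma a$.

For the lower bound, give the copies equal masses and independent parameters $A_r$. The posterior of $A_r$ depends only on the draws from copy $r$, whose number $k_r$ has mean $k/M$. Whatever set $I$ the rule selects, its expected risk is at least
$$\frac{2\sigma}M\Big(\frac{Mb}2-\sum_{r=1}^M\mathbb E\psi(k_r)\Big)\ge\sigma\Big(b-2(b-a)\sqrt{\frac k{MJ}}\Big)\ge\sigma\Big(b-\frac25(b-a)\Big).$$
This exceeds $\sigma(a+b)/2$. ∎

### D.3 Small Ratios $\beta/\delta$

The hypothesis on $\rho$ gives $L>11$. Let $\mathcal X=\{-1,1\}^n$, where $n=\lfloor L\rfloor h$ for an odd integer $h$. Put $\theta=n^{-1/2}$ and $\tau=L\theta$. Assume that $\tau\le\tau_0$, a sufficiently small absolute constant. For a unit vector $v\in\mathbb R^n$, let $\phi_v(x)$ be $e^2\theta\sqrt L\,(v\cdot x)$ clipped to $[-1,1]$. The kernels are
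$$W_v(x,x')=\frac12+\frac14\sin(\theta\,x\cdot x')-\frac{\phi_v(x)+\phi_v(x')}8 .$$

**An expansion of the risk.** Let $Q$ have density $f\le4/\rho\le e^{2L}$ and mean $\mu\in\mathbb R^n$. Write $f_j=\sum_{|S|=j}\hat f(S)^2$ for its Fourier weights. The hypercontractive inequality [18] states that $\sum_jr^jf_j\le\|f\|_{1+r}^2$ for $r\in[0,1]$. At $r=1/L$ we have $\mathbb E_Pf^{1+r}\le e^2$. Therefore
$$\sum_jL^{-j}f_j\le e^4,\qquad\text{and in particular}\qquad\|\mu\|^2=f_1\le e^4L. \tag{4}$$

Expand $e^{i\theta x\cdot x'}=\prod_l(\cos\theta+ix_lx'_l\sin\theta)$ and take imaginary parts. This gives
$$\big|\mathbb E_{Q\otimes Q}\sin(\theta\,x\cdot x')-\lambda\theta\|\mu\|^2\big|\le\sum_{j\ge3}\theta^jf_j\le e^4\tau^3,$$
where $\lambda=(\cos\theta)^{n-1}(\sin\theta)/\theta\in[1/3,1]$.

Next, $\mathbb E_Pe^{(v\cdot x)^2/4}\le\sqrt2$ and $\mathrm{KL}(Q\|P)\le2L$. The variational formula for relative entropy gives $\mathbb E_Q(v\cdot x)^2\le10L$. Clipping changes a number $t$ by at most $t^2$, so its expected effect on $\phi_v$ is at most $10e^4\tau^2$. With $C_1=3e^4$, we obtain
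$$\Big|W_v(Q)-\frac12-\frac\theta4\big(\lambda\|\mu\|^2-e^2\sqrt L\,v\cdot\mu\big)\Big|\le C_1\tau^2. \tag{5}$$

**Property 1.** Choose $v$ in the direction of $\mu$, or arbitrarily if $\mu=0$. By (4) and (5), $W_v(Q)\le a:=1/2+C_1\tau^2$. The bound $2a$ for arbitrary $Q$ is trivial.

**Property 2.** Split the coordinates into $\lfloor L\rfloor$ groups of size $h$. For uniform $A\in\{-1,1\}^n$, let $Q_A$ be uniform on those $x$ for which $\sum_lA_lx_l>0$ within every group. Its density is at most $2^{\lfloor L\rfloor}\le1/\rho$.

By symmetry, its mean is $s\theta A$ for some $s>0$ that does not depend on $A$. A sum of $h$ independent signs has mean absolute value at least $\sqrt{h/3}$. Thus $s^2\ge\lfloor L\rfloor/3\ge L/4$, while (4) gives $s\le e^2\sqrt L$.

Set $b=1/2+\tau/48-C_1\tau^2$. For small $\tau_0$, we have $b-a\ge\tau/96$. By (5), for every $v$,
$$b-\mathbb E[W_v(Q_A)\mid Y]\le\tfrac14e^4\tau\theta\,\big\|\mathbb E[A\mid Y]\big\| .$$
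Pinsker's inequality and the independence of the coordinates of $A$ give
$$\mathbb E\big\|\mathbb E[A\mid Y]\big\|^2\le2\sum_lI(A_l;Y)\le2I(A;Y)\le2j\,\mathbb E\,\mathrm{KL}(Q_A\|P)\le2jL .$$
Since $\theta^2L=\tau^2/L$, we have a block with $J=L/(C\tau^2)$.

**Choice of parameters.** Put $\varepsilon=\beta/\delta-1$, and suppose that $\varepsilon\le\varepsilon_0:=\tau_0/800$. At $h=1$ we have $\tau\ge1$. Consecutive odd values of $h$ change $\tau$ by a factor of at most $\sqrt3$. We can therefore arrange $400\varepsilon\le\tau\le800\varepsilon$.

Define $\sigma$ by $\sigma(a+b)/2=\beta$. Then $\beta\le\sigma\le2\beta\le1/4$, and
$$\sigma a=\beta-\sigma(b-a)/2\le\beta-\beta\tau/192<\delta .$$
By Lemma 3, the minimax risk exceeds $\beta$ for all $k\le L/(C\beta\varepsilon^2)$. Since $\mathrm{kl}(\beta\|\delta)\ge(\beta-\delta)^2/(2\beta)\ge\beta\varepsilon^2/8$, this proves the lower bound in this range.

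### D.4 Large Ratios $\beta/\delta$

Suppose now that $r=\beta/\delta>1+\varepsilon_0$. Choose a prime $q\in(10r,20r]$ and let $n=\lfloor L/\log q\rfloor$. The hypothesis on $\rho$ gives $n\ge4$. On $\mathcal X=\mathbb F_q^{2n}$, take the kernels
$$W_B(x,x')=\mathbb 1\{\langle x,x'\rangle=0,\ x\notin B,\ x'\notin B\},\qquad|B|\le q^{n+1}.$$
For any $Q$, let $B$ contain its atoms larger than $q^{-n-1}$. Lemma 1 gives property 1 with $a=2/q$.

Let $Q_A$ be uniform on a uniformly random Lagrangian $A$. Its density is at most $q^n\le1/\rho$. After $j\le n-3$ draws, Lemma 2 shows that a fresh draw falls in any given $B$ with conditional probability at most $q^{-3}+2q^{-2}\le3/q^2$. All pairs in $A$ are orthogonal, so
$$\mathbb E[W_B(Q_A)\mid Y]\ge1-6/q^2\ge b:=4/5 .$$
Thus $\psi(j)=0$ for $j\le n-3$. For $j\ge n-2\ge n/2$, we have $\psi(j)\le4/5\le(b-a)\sqrt{4j/n}$, because $b-a>3/5$. This is a block with $J=n/4$.

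Apply Lemma 3 with $\sigma=5\beta/2\le1/4$. The informed risk is at most $5\beta/q<\delta$. The minimax risk exceeds $\beta$ for all $k\le n/(1000\beta)$, and hence for all $k\le L/(2000\beta\log(20r))$. Finally, since $r>1+\varepsilon_0$,
$$\mathrm{kl}(\beta\|\delta)\ge\beta(\log r-1+1/r)\ge\beta\log(20r)/C .$$
This proves the lower bound in the remaining range. In both constructions the rule was given the sampled classes themselves, so the bound holds for $V_k^{\rm lab}$ as well as for $V_k$. ∎
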